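# Star Inventory Routing with Facility Location and Depot-Specific Vehicles

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the capacitated Star Inventory Routing Problem with Facility Location (SIRPFL) of Jiao and Ravi, all depots use vehicles of one size, and rounding a natural LP gives a constant factor. We ask what happens when each candidate depot has its own vehicle size. We assume, as they do, metric distances, monotone holding costs, and that each single demand fits in every vehicle. With at most $K\ge2$ sizes, we show that the worst-case integrality gap of the LP is $\Theta(\log K)$. For $n$ locations and $T$ days, the gap can be $\Omega(\log\log nT)$, even on trees with no holding costs. We then get below this gap with a randomized $O(\log\log\log nT)$-approximation, for both splittable and unsplittable demands. Our upper bounds rest on replacing each client's scheduling problem by a fixed set of weighted covering requests.

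**Keywords:** Inventory Routing · Facility Location · Integrality Gap · Approximation Algorithms

## 1 Introduction

Choosing a depot often means choosing a vehicle as well. A site in town may admit only vans, while one on the highway loads full trailers. A retailer may then take urgent orders from the first and bulk orders from the second. Which orders are urgent depends on its holding costs, so depots, vehicles and delivery days have to be planned together.

Jiao and Ravi [10] combined depot location with inventory planning under direct deliveries. Their model has a single vehicle capacity, so a client only needs its nearest open depot. Both their algorithms and the later improvements [4] rely on this fact. We ask whether their constant integrality gap survives when the capacity depends on the depot. It does not, and we determine how fast it grows. We also show that the problem can be approximated much better than this gap suggests.

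### 1.1 Problem Definitions

An instance of *Heterogeneous SIRPFL* has a metric $w$ on a set $V$ of $n$ locations, and days $1,\dots,T$. Location $u$ can be opened as a depot at cost $f_u$, and its vehicles have capacity $U_u$. Each demand point $(v,t)\in D$ needs $d^v_t>0$ units by day $t$. A unit delivered on day $s\le t$ incurs holding cost $h^v_{s,t}\ge0$, which is nonincreasing in $s$. A trip from an open depot $u$ to a client $v$ costs $w_{uv}$ and carries at most $U_u$ units. Any number of trips is allowed, and a client may use several depots. We minimize the opening cost plus the *delivery cost*, which is the sum of the trip and holding costs.

We assume throughout that $d^v_t\le\min_uU_u$. In the *Unsplittable* variant each demand travels in one trip, and in the *Splittable* variant it need not. We write OPT for the splittable optimum. Our algorithms return unsplittable solutions, so they apply to both variants. Once the depots are fixed, each client has its own scheduling problem, the *Heterogeneous Inventory Access Problem (IAP)*.

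Let $K$ be the number of distinct capacities, and let $N=nT$. A *class* is the set of depots of one capacity. Logarithms are binary unless written $\ln$.

### 1.2 Contributions

1. We approximate the cost of Heterogeneous IAP, for all depot sets containing a fixed cheap set, by the uncovered weight in one covering instance. The loss is a constant factor plus a small additive term.
2. We round the LP within a factor $O(1+\log K)$, and give a matching lower bound on tree metrics.
3. We give a randomized $O(\log\log\log N)$-approximation. It uses a random tree in which a depot may have to be bought several times, but at most three times in expectation over all distance scales together.

| | Worst-case integrality gap | Approximation |
|---|---|---|
| One capacity | $O(1)$ [10] | 3.236 splittable, 6.029 unsplittable [4] |
| At most $K\ge2$ capacities | $\Theta(\log K)$ | $O(\log K)$ |
| Any number of capacities | $\Theta(\log\log N)$ | $O(\log\log\log N)$ |

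Section 2 discusses earlier work. Section 3 states the LP and reduces the scheduling to covering. Section 4 proves the three main theorems, and Section 5 lists what remains open.

## 2 Related Work

**SIRPFL:** Jiao and Ravi [10] gave factors 12, 24 and 48 for the uncapacitated, splittable and unsplittable problems. Byrka and Lewandowski [4] improved these to 1.488, 3.236 and 6.029. They write a client's cost as a concave function of the distance to its nearest depot, and decompose that function into clients with penalties. Our requests are a two-parameter analogue of their decomposition. We know of no earlier guarantee for depot-specific capacities.

**Routing:** For uncapacitated inventory routing with tours from a fixed depot, Bosman and Olver [3] give an $O(\log\log\min(n,T))$-approximation. Gørtz et al. [8] study vehicles of different speeds that share one depot and one capacity.

**Ordered Facilities:** Shmoys, Swamy and Levi [12] obtain a constant factor for facility location with service installation costs when the facilities are suitably ordered. Chakrabarty, Grant and Könemann [6] study covering the edges of a tree by paths with priorities. In our gap instance the roles are reversed, and the paths have to be hit.

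**Techniques:** We use filtering [11, 13], bundles of fractional facilities as in [9], and sampling followed by repair in the spirit of Varadarajan [14]. Our tree combines Bartal's exponential radii [2] with the random orders of [5, 7]. From Abbasi et al. [1] we take the idea that $O(\log\lambda)$ rounds of LP sampling pay for a distortion of $\lambda$. They use it with a tree embedding of distortion $O(\log n)$, which costs a factor $\log\log n$. We bring the distortion down to a power of $\log\log N$.

## 3 Heterogeneous IAP

We start from the LP for the whole problem. Variable $z_u$ opens depot $u$, and $y^{uv}_s$ counts the trips from $u$ to $v$ on day $s$. Variable $y^{uv}_{st}$, for $s\le t$, is the fraction of demand $(v,t)$ on those trips. All variables are nonnegative.

$$\min\ \sum_uf_uz_u+\sum_{u,v,s}w_{uv}y^{uv}_s+\sum_{(v,t)\in D}\sum_{u,\,s\le t}d^v_th^v_{s,t}y^{uv}_{st}$$

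$$\begin{aligned}
\textstyle\sum_u\sum_{s\le t}y^{uv}_{st}&=1&&\forall (v,t)\in D&&(1)\\
\textstyle\sum_{s\le t}y^{uv}_{st}&\le z_u&&\forall (v,t)\in D,\ u&&(2)\\
y^{uv}_{st}&\le y^{uv}_s&&\forall (v,t)\in D,\ u,\ s\le t&&(3)\\
\textstyle\sum_{t\ge s}d^v_ty^{uv}_{st}&\le U_u\,y^{uv}_s&&\forall u,v,s&&(4)
\end{aligned}$$

By (1) and (2), every demand is shipped on time from open depots. By (3) and (4), there are enough trips to carry it. This is the capacitated LP of [10] with $U_u$ in place of $U$ and the service variables eliminated. We omit their constraint $z_u\ge y^{uv}_s$, which would charge a depot twice for two trips to a client on one day. Write $f(z)$ and $\Delta(y)$ for the opening and delivery costs.

**Preprocessing.** Subtracting the unavoidable cost $h^v_{t,t}$ from each $h^v_{s,t}$, we may assume $h^v_{t,t}=0$. Scale quantities so that $\min_uU_u=1$, so each client needs at most $T$ units in total. Replace $U_u$ by the largest power of two not exceeding $\min(U_u,2T)$. This at most doubles OPT and the LP value, and does not increase $K$. All algorithms work on the rounded instance, in which $K\le\log(2T)+1$.

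Let $Z$ be the LP optimum. By (1)–(3) and Markov's inequality, the ball of radius $2Z$ around any client has $z$-mass at least $1/2$ in an optimal solution. Take a maximal disjoint family of these balls, and let $F_0$ consist of the cheapest depot in each. Then $f(F_0)\le2Z$, and every client is within $6Z$ of $F_0$. This solves the case $Z=0$. Otherwise put
$$a=Z/N,\qquad A_i=2^ia,\qquad I=\lceil\log(6NT)\rceil,$$
so that $6TZ\le A_I\le12TZ$.

**Stable sets.** Fix a client $v$ and drop it from the notation. The index $t$ ranges over its demand days. For a set $S$ of days, let $h(S,t)=\min\{h_{s,t}:s\in S,\ s\le t\}$, with $\min\emptyset=\infty$. For $A>0$ and $B\in[0,\infty]$, call $S$ *$(A,B)$-stable* if
$$\sum_{t\ge s}d_t\big(\min(B,h(S,t))-h_{s,t}\big)^+\le A\qquad\text{for every day }s.$$
That is, if a unit may pay $B$ instead of being held, then no extra visit saves more than $A$. The set of all days is always stable. Let $\kappa(A,B)$ be the least size of a stable set.

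For $1\le k\le T$, let $B_k(A)\in[0,\infty]$ be the largest $B$ for which some set of fewer than $k$ days is $(A,B)$-stable. Stability is a closed condition in $B$, holds at $B=0$, and persists when $B$ decreases. Hence $B_k(A)$ exists, and
$$\kappa(A,B)=|\{k:B_k(A)<B\}|.\tag{5}$$

If $s$ lies between consecutive elements $s'<s''$ of $S\cup\{0,T+1\}$, its condition involves only $s'$ and the demands in $[s,s'')$. Each pair $(s',s'')$ therefore has a largest admissible $B$, found from piecewise linear inequalities. Dynamic programming over these pairs computes the values $B_k(A)$ and smallest stable sets in polynomial time.

**Requests.** For each client $v$, each $1\le i\le I$ and each $k$ with $B_k(A_i)<\infty$, create a *request* $(v,A_i,\max(a,B_k(A_i)))$ of weight $A_i$. The total weight is at most $24N^2Z$. The *reach* of a request $q=(v,A,B)$ for capacity $U$ is
$$R_q(U)=\min(A,BU).$$
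It is nondecreasing in $U$, and lies in $[a,A_I]$ when $U\ge1$.

Depot $u$ *$\lambda$-serves* $q$ if $w_{uv}\le\lambda R_q(U_u)$. For $\lambda=1$ we say that $u$ *serves* $q$, which means that a trip costs at most $A$ and a full load costs at most $B$ per unit. Let $\Phi_\lambda(F)$ be the weight of the requests that no depot of $F$ $\lambda$-serves. Given $z$, a request is *strong* if the depots serving it have $z$-mass at least $1/4$, and *weak* otherwise.

**Proposition 1.** *For any feasible LP solution $(y,z)$, the weak requests have total weight at most $12\Delta(y)$.*

*Proof.* Fix a client, and let $\Delta_v$ be its delivery cost. Put
$$\theta_t=4\sum_{u,s}y^u_{st}\,(w_u/U_u+h_{s,t}).$$
By (4), $\sum_td_t\theta_t\le4\Delta_v$. Fix $A=A_i$. Let $B^*$ be the least $B$ for which $\{u:w_u\le\min(A,BU_u)\}$ has $z$-mass at least $1/4$, or $\infty$ if there is none. By (5), the client has at most $\kappa(A,B^*)$ weak requests of weight $A$. We build an $(A,B^*)$-stable set in two parts.

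Let $Y_s=\sum_{u:w_u>A}y^u_s$, and let $S_A$ be the set of days $s$ on which $\lfloor2(Y_1+\dots+Y_s)\rfloor$ increases. Then $|S_A|\le2\sum_sY_s$, and $S_A$ meets every interval of $Y$-mass at least $1/2$.

Suppose that $\theta_t<B^*$. By Markov's inequality, at least $3/4$ of demand $t$ is shipped with both $w_u/U_u\le\theta_t$ and $h_{s,t}\le\theta_t$. By (2), depots with $w_u\le A$ and $w_u/U_u\le\theta_t$ ship less than $1/4$ of the demand. So by (3), the interval $\{s\le t:h_{s,t}\le\theta_t\}$ has $Y$-mass at least $1/2$. It follows that
$$\min(B^*,h(S_A,t))\le\theta_t\quad\text{for every }t.\tag{6}$$

Next let $S'_A$ attain
$$g(A)=\min_S\Big(A|S|+\sum_td_t\min(\theta_t,h(S,t))\Big).$$
Adding a day $s$ to $S'_A$ does not help, so $\sum_{t\ge s}d_t(\min(\theta_t,h(S'_A,t))-h_{s,t})^+\le A$. With (6), this shows that $S_A\cup S'_A$ is $(A,B^*)$-stable.

It remains to sum over $A=A_1,\dots,A_I$. The values $A_i$ below $w_u$ sum to at most $2w_u$, so $\sum_AA|S_A|\le4\Delta_v$. Using $S'_A$ as a solution for $g(A/2)$ gives $A|S'_A|\le2(g(A)-g(A/2))$. These bounds telescope, and $0\le g\le\sum_td_t\theta_t$. Hence $\sum_AA|S'_A|\le8\Delta_v$. ∎

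For the converse, fix $F\supseteq F_0$ and $\lambda\ge1$, and schedule each client as follows.

**Algorithm 1: Visits for one client**

1. For $1\le i\le I$, let $u_i$ minimize $w_u/U_u$ over the depots $u\in F$ with $w_u\le\lambda A_i$. Put $b_i=w_{u_i}/(\lambda U_{u_i})$, or $b_i=\infty$ if there is no such depot. If $b_i\le a$, reset it to $0$.
2. Let $S_i$ be a smallest $(A_i,b_i)$-stable set, and let $S_0$ contain all days.
3. For each demand $t$, choose $i\in\{1,\dots,I\}$ minimizing $\max(b_i,h(S_{i-1},t))$. Ship it from $u_i$ on the last day of $S_{i-1}$ that is at most $t$.
4. Pack the demands with the same index and day into trips by first fit.

**Proposition 2.** *Algorithm 1 yields an unsplittable schedule whose delivery cost, over all clients, is at most $10\lambda(\Phi_\lambda(F)+Z)$.*

*Proof.* Fix a client. The $b_i$ are nonincreasing. By (5), exactly $|S_i|$ of its requests of weight $A_i$ are not $\lambda$-served. Since $F\supseteq F_0$, we have $b_I\le6Z\le A_I/T$, and so $S_I=\emptyset$.

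Let $\theta_t$ now denote the minimum in step 3. It is finite: for the first $i$ with $b_i<\infty$, the set $S_{i-1}$ either contains all days or is stable for $B=\infty$.

Write $\eta_i=h(S_i,t)$, so that $\eta_0=0$ and $\eta_I=\infty$. Let $j$ be the last index with $b_j\ge\theta_t$, which exists because $\theta_t\le b_1$. Either $j=I$ or $b_{j+1}<\theta_t$, and in both cases $\eta_j\ge\theta_t$. Thus
$$\theta_t=\sum_{i=1}^j\big(\min(\theta_t,\eta_i)-\min(\theta_t,\eta_{i-1})\big)\le\sum_{i=1}^I\big(\min(b_i,\eta_i)-\eta_{i-1}\big)^+.$$
Multiply by $d_t$, sum over $t$, and apply the stability of $S_i$ to each day of $S_{i-1}$. This gives
$$\sum_td_t\theta_t\le X:=\sum_{i=1}^IA_i|S_{i-1}|\le2aT+2\Phi^v,$$
where $\Phi^v$ is this client's part of $\Phi_\lambda(F)$.

First fit carries a total load $x$ in at most $1+2x/U$ trips of capacity $U$. A demand $t$ assigned to index $i$ has $w_{u_i}/U_{u_i}\le\lambda(\theta_t+a)$ and unit holding cost at most $\theta_t$. The client therefore pays at most
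$$\lambda X+\sum_td_t\big(2\lambda(\theta_t+a)+\theta_t\big)\le4\lambda X+2\lambda aT\le8\lambda\Phi^v+10\lambda aT.$$
Summing over clients and using $naT=Z$ proves the claim. ∎

Applying Proposition 1 to this schedule, with $z$ the indicator vector of $F$, gives the following.

**Corollary 1.** *If $F\supseteq F_0$ and $\lambda\ge1$, then $\Phi_1(F)\le120\lambda(\Phi_\lambda(F)+Z)$.*

## 4 Heterogeneous SIRPFL

### 4.1 An $O(\log K)$-approximation by LP Rounding

Let $(y,z)$ be an optimal LP solution with $z\le1$. A strong request may spread its mass over all $K$ classes, so rounding the classes one at a time would lose a factor $K$. We instead cut the mass into small bundles and sample them together.

**Algorithm 2: LP rounding**

1. Put $\delta=1/(8K)$. In each class, while at least $\delta$ of its $z$-mass is unused, find a ball of smallest radius containing that much. Use exactly $\delta$ of the mass in this ball as a *bundle*, and add a copy of the bundle's cheapest depot to a multiset $C$.
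2. For $p\in C$, let $C_p$ contain the $K$ members of $C$ nearest to $p$ from each class of capacity at least $U_p$, or all members of the class if there are fewer. A *quadrant* of $p$ is a set $\{u\in C_p:w_{pu}\le\min(A,BU_u)\}$, for any $A$ and $B$, that has at least $K$ members.
3. Sample each member of $C$ independently with probability $\min(1,(5\ln K)/K)$.
4. Open $F_0$, the sample, and every $p$ that has a quadrant missed by the sample. Run Algorithm 1 with $\lambda=9$.

**Proposition 3.** *The expected opening cost is at most $2Z+(40\ln K+8)f(z)$.*

*Proof.* We have $f(C)\le f(z)/\delta=8Kf(z)$. A quadrant is determined by its largest value of $w_{pu}$ and its largest value of $w_{pu}/U_u$. Since $|C_p|\le K^2$, each $p$ has at most $K^4$ quadrants. Each is missed with probability at most $K^{-5}$. So a member of $C$ is selected with probability at most $(5\ln K+1)/K$. ∎

**Proposition 4.** *Every strong request is $9$-served.*

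*Proof.* Let $q$ be a strong request at $v$. Consider a class of capacity $U$, and let $\mu$ be its mass within distance $R=R_q(U)$ of $v$. As long as $\delta$ of this mass is unused, new bundles have radius at most $R$. Hence at least $\mu/\delta-1$ bundles of the class lie within $3R$ of $v$. Summing over classes, at least $1/(4\delta)-K=K$ members of $C$ $3$-serve $q$.

Let $p$ have the least capacity among them. Every such member $u$ satisfies $w_{pu}\le6R_q(U_u)$. In each class of capacity at least $U_p$, the set $C_p$ keeps either all members satisfying this inequality or $K$ of them. So $\{u\in C_p:w_{pu}\le6R_q(U_u)\}$ is a quadrant. Either $p$ is opened, or some member $u$ of this quadrant is. In the second case, $w_{uv}\le3R_q(U_p)+6R_q(U_u)\le9R_q(U_u)$. ∎

By Propositions 1, 2 and 4, the delivery cost is $O(Z)$. Adding the opening cost gives our first result.

**Theorem 1.** *Algorithm 2 runs in polynomial time and returns an unsplittable solution of expected cost $O(1+\log K)$ times the LP optimum. In particular, the integrality gap is $O(\log\log N)$.*

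### 4.2 A Matching Integrality Gap

We first build a hitting problem with a large gap, and then encode it by distances and capacities.

Fix $k\ge4$, and put $P=2^k$ and $K=P-1$. Take a complete binary tree with leaves $1,\dots,P$ from left to right, and list its internal nodes in post-order as $x_1,\dots,x_K$. Let $\delta_j$ be the depth of $x_j$, with the root at depth $0$. Let $\pi_j$ be the leftmost leaf in the right subtree of $x_j$.

For a leaf $\ell$, let $J_\ell$ be the set of $j$ such that $\ell$ lies in the right subtree of $x_j$. Let $\tau_\ell$ be the index of the first internal node after $\ell$ in post-order. The nodes after $\ell$ are its ancestors and the nodes wholly to its right. Therefore
$$J_\ell=\{j:\ j\ge\tau_\ell\text{ and }\pi_j\le\ell\}.\tag{7}$$

A *site* is a binary string of some length $j\le K$ that ends in $1$, and its weight is $2^{-j-\delta_j}$. The total weight is $\frac12\sum_j2^{-\delta_j}=k/2$. For $\omega\in\{0,1\}^K$, the *range* of $(\omega,\ell)$ consists of the prefixes $\omega_1\cdots\omega_j$ with $j\in J_\ell$ and $\omega_j=1$. The pair is *rich* if its range has at least $k/4$ sites.

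**Lemma 1.** *A set $F$ of sites that meets the range of every rich pair has weight at least $k/4$.*

*Proof.* Draw $\omega$ uniformly. Call $x_j$ *present* if $\omega_j=1$, and *bought* if $\omega_1\cdots\omega_j\in F$. Let $\xi_j$ indicate that $x_j$ is bought. The weight of $F$ is $\sum_j2^{-\delta_j}\mathbb E\xi_j$.

For a node $x$ and a leaf $\ell$ below it, consider the nodes $x_j$ with $j\in J_\ell$ in the subtree of $x$. If none of them is bought, give $\ell$ a score equal to the number that are present. Let $c(x)$ be the highest score. It is defined because the leftmost leaf below $x$ has score $0$. We have $c=0$ at the leaves, and $c<k/4$ at the root by the assumption on $F$.

Let $c'$ and $c''$ be the values at the left and right children of $x_j$. They are determined by $\omega_1,\dots,\omega_{j-1}$, and
$$c(x_j)=\begin{cases}\max(c',c'')&\text{if $x_j$ is absent,}\\ \max(c',c''+1)&\text{if $x_j$ is present and not bought,}\\ c'&\text{if $x_j$ is bought.}\end{cases}$$
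If $c'>c''$, then $c(x_j)\ge c'\ge(c'+c''+1)/2$. If $c'\le c''$, then $c(x_j)+\xi_j$ equals $c''$ when $x_j$ is absent, and is at least $c'+1$ when it is present. In both cases,
$$\mathbb E[c(x_j)+\xi_j\mid\omega_1,\dots,\omega_{j-1}]\ge\tfrac12(c'+c'')+\tfrac12.$$
Take expectations, multiply by $2^{-\delta_j}$ and sum over $j$. The terms in $c$ telescope, leaving $\mathbb Ec(\text{root})+\sum_j2^{-\delta_j}\mathbb E\xi_j\ge k/2$. ∎

To define the instance, put $G=2^KP$, $M=kG$, and $H_j=M^{(P+1)(K+1-j)}$ for $0\le j\le K$. The horizon is $T=H_1$, and all holding costs are zero.

- **Metric.** Take the prefix tree of all binary strings of length at most $K$, with strings of length $j$ at height $H_j$. Clients are additional leaves at height $0$. The length of an edge is the difference between the heights of its ends.
- **Depots.** A site of length $j$ has capacity $H_j/M^{\pi_j}$, and its opening cost is $GH_1$ times its weight. Every other vertex has one of these $K$ capacities and costs $kGH_1$.
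- **Clients.** For each rich pair $(\omega,\ell)$, put $A=H_{\tau_\ell}$ and attach a group of $H_1/A$ clients to $\omega$. Each needs one unit on each of the days $1,\dots,A/M^\ell$. There are at most $G$ groups.

**Proposition 5.** *The LP optimum is at most $3GH_1$.*

*Proof.* Put $z=4/k$ on every site, at cost $2GH_1$. Demand totals and capacities are powers of $M$. So by (7), a site of length $j$ in a client's range can supply all its demand at cost $\max(H_j,AM^{\pi_j-\ell})\le A$. Average these schedules over the range. The result satisfies (2) because the pair is rich, and each group pays at most $H_1$. ∎

**Proposition 6.** *Every splittable solution costs at least $kGH_1/4$.*

*Proof.* We may assume that only sites are opened. By Lemma 1, we may also assume that some rich pair $(\omega,\ell)$ has no open site in its range. By (7), each open site, of length $j$ say, is of one of three kinds for a client of this group.

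1. It is a prefix of $\omega$ with $j<\tau_\ell$. A single trip then costs at least $MA$.
2. It is a prefix of $\omega$ with $\pi_j>\ell$. Shipping then costs at least $M^{\ell+1}$ per unit.
3. It is not a prefix of $\omega$. Its distance is then at least $H_{j-1}=M^{P+1}H_j$, so shipping again costs at least $M^{\ell+1}$ per unit.

Each client of the group needs $A/M^\ell$ units, so it pays at least $MA$. The group pays at least $MH_1=kGH_1$. ∎

Since $\log N=O(K^3)$ in this instance, we have the following result.

**Theorem 2.** *For every $K=2^k-1$ with $k\ge4$, some instance with $K$ capacities, a tree metric and zero holding costs has integrality gap at least $\frac1{12}\log(K+1)=\Omega(\log\log N)$.*

### 4.3 An $O(\log\log\log N)$-approximation

To get below the gap, we compare against the integral optimum by dynamic programming on a tree. The main step is a *round*. It takes a set $Q$ of requests of weight at most $\rho Z$, where $\rho\ge2$, and $\lambda$-serves most of them for $\lambda$ polynomial in $\log(\rho\log N)$. The round first thins out the depots. Where many remain, a sparse sample of them suffices. Where few remain, they fit into a tree with little distortion.

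Set
$$m=\lceil K\rho\ln\rho\rceil,\qquad L=I+3,\qquad\nu=\lfloor\log L\rfloor+1,\qquad\beta=2\ln(2mL),$$
$$\Lambda=\lceil12\beta\nu^2(1+\ln m)\rceil,\qquad\sigma_i=a\Lambda^i,\qquad\lambda=18\Lambda^2.$$
Since $K$ and $L$ are $O(\log N)$, we have $\lambda=O(\log^8(\rho\log N))$. Let $\Phi^Q$ denote $\Phi$ restricted to $Q$.

**Candidates.** Scan each class in order of increasing opening cost. Make $u$ a *candidate* if the requests of $Q$ served by $u$, and by no earlier candidate of its class, weigh at least $f_u$. Let $C$ be the set of candidates. A request is counted at most once per class, so $f(C)\le K\rho Z$.

**Lemma 2.** *For every depot set $F^*$ there is $F'\subseteq C$ with $f(F')\le f(F^*)$ and $\Phi^Q_3(F')\le f(F^*)+\Phi_1(F^*)$.*

*Proof.* Keep $F^*\cap C$. Replace each $u\in F^*\setminus C$ by the nearest earlier candidate $u'$ of its class, or drop it if there is none. Then $f_{u'}\le f_u$. If $q$ is served both by $u$ and by an earlier candidate of the class, then $w_{uu'}\le2R_q(U_u)$, so $u'$ $3$-serves $q$. The other requests of $Q$ served by $u$ weigh less than $f_u$. ∎

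A candidate $u$ is *alive at level* $i\in\{1,\dots,L\}$ if at most $m$ candidates of capacity at least $U_u$ lie within $4\sigma_i$ of it. Thus $u$ is alive exactly at levels $1,\dots,e_u$, for some $e_u\ge0$. Any ball of radius $2\sigma_i$ contains at most $m$ candidates alive at level $i$, because the one of least capacity counts them all.

**The random forest.** Let $\operatorname{top}(i,j)$ be the unique integer of $[i,j]$ divisible by the highest power of two. Along a chain of nested intervals in $[1,L]$, it takes at most $\nu$ values, one for each power.

Draw one uniform permutation of $C$. At level $i$, order the alive candidates $c$ by decreasing *key* $\operatorname{top}(i,e_c)$, and break ties by this permutation. The keys protect a long-lived candidate from short-lived neighbours, which could otherwise cut around it at every level.

Give each candidate alive at level $i$ a ball of radius $\sigma_i\min(1,\frac12+E/\beta)$. Here $E$ is exponential with mean $1$, drawn independently for each candidate and level. For $x\in V$, let $\varphi_i(x)$ be the first candidate whose ball contains $x$, or $x$ itself if there is none.

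The forest has nodes $(i,x)$ for $0\le i\le L$ and $x\in V$. The parent of $(i-1,x)$ is $(i,\varphi_i(x))$. Write $(i,x^i)$ for the level-$i$ ancestor of $(0,x)$. Since $\varphi_i$ moves points by at most $\sigma_i$, the location of any node is within $2\sigma_i$ of that of its level-$i$ ancestor.

For $u\in C$ and $1\le i\le e_u$, put
$$X_i(u)=\{\varphi_i(x):w_{ux}\le3\sigma_{i-1}\}.$$
This set contains $u^i$. Its other elements are the places where we will need extra copies of $u$.

**Lemma 3.** *For every candidate $u$, we have $\mathbb E\sum_{i=1}^{e_u}(|X_i(u)|-1)\le2$.*

*Proof.* Fix $i\le e_u$ and put $r=3\sigma_{i-1}\le\sigma_i/4$. An alive candidate $c$ *swallows* if its radius is at least $w_{uc}+r$, and *grazes* if its radius lies in $[w_{uc}-r,w_{uc}+r)$. Only the at most $m$ alive candidates within $2\sigma_i$ of $u$ can do either. Those within $\sigma_i/4$, including $u$, always swallow. Call the rest of them *far*. Then $|X_i(u)|-1$ is at most the number of grazing candidates that precede the first swallowing one.

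Put $\varepsilon=e^{6\beta/\Lambda}-1$, so that $\varepsilon\le1/(\nu^2(1+\ln m))$. Lowering a threshold by $2r$ multiplies the tail probability of an untruncated radius by at most $1+\varepsilon$. If $w_{uc}+r\le\sigma_i$, this gives $\Pr[c\text{ grazes}]\le\varepsilon\Pr[c\text{ swallows}]$. Otherwise it gives $\Pr[c\text{ grazes}]\le(1+\varepsilon)e^{-\beta/2}\le1/(mL)$. Condition on the order and use the independence of the radii to obtain
$$\mathbb E[|X_i(u)|-1]\le\varepsilon\Pr[\text{the first swallowing candidate is far}]+\frac1L\le\varepsilon\Pr[\mathcal E_i]+\frac1L.$$
Here $\mathcal E_i$ is the event that the first alive candidate within $2\sigma_i$ of $u$ is far. It now suffices to show that $\sum_i\Pr[\mathcal E_i]\le\nu^2(1+\ln m)$.

Group the levels $i\le e_u$ by the key $j=\operatorname{top}(i,e_u)$ of $u$. There are at most $\nu$ groups. Fix one, and let $W$ be the set of candidates alive at level $j$ within $2\sigma_j$ of $u$. Then $|W|\le m$.

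At a level $i$ of this group, the first candidate within $2\sigma_i$ of $u$ has key at least $j$, so it belongs to $W$. Every $c\in W$ is alive at level $i$. Since $\operatorname{top}(i,j)=j$, its key is $\operatorname{top}(j,e_c)$. This key does not depend on $i$, and takes at most $\nu$ values on $W$.

Call $c\in W$ a *record* if, in the permutation, it precedes all other members of $W$ that have the same key and are at least as close to $u$. The $p$-th closest member with a given key is a record with probability at most $1/p$. So the expected number of records is at most $\nu(1+\ln m)$. The event $\mathcal E_i$ requires a record at a distance in $(\sigma_i/4,2\sigma_i]$, and these intervals are disjoint for different $i$. Each group thus contributes at most $\nu(1+\ln m)$, as required. ∎

**Placements.** A *placement* puts copies of candidates at nodes of the forest and pays $f_u$ for each copy of $u$. A copy of $u$ may be put at $(i,x)$ only if $w_{ux}\le2\sigma_i$. The *label* of a node is the largest capacity placed in its subtree, or $0$ if there is none.

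A request $q$ at $v$ is *met* if, for some $i$, the label $U$ of $(i,v^i)$ satisfies $\sigma_i\le3\Lambda^2R_q(U)$. The depot responsible for that label is within $6\sigma_i$ of $v$, so it $\lambda$-serves $q$.

**Lemma 4.** *For any set of requests, a placement minimizing its cost plus the weight of the unmet requests can be found in polynomial time.*

*Proof.* Labels never decrease towards a root. So a path to a root has at most $2^{K+L+1}=N^{O(1)}$ possible label sequences. For each node and each sequence on its path, compute the least cost of a placement in its subtree that produces its label, counting the unmet requests at the leaves below. At a leaf, the sequence determines which requests are met. At an inner node, the children independently choose labels no larger than their parent's. A nonzero label must be supplied by a child with the same label, or by the cheapest allowed candidate of that capacity at the node itself. We try each of these options. ∎

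**Algorithm 3: Round$(Q,\rho)$**

1. Compute $C$, and sample each candidate independently with probability $1/(K\rho)$.
2. Build the random forest. Apply Lemma 4 to the requests of $Q$ that the sample does not $\lambda$-serve.
3. Return the set $F$ of depots that were sampled or placed.

**Proposition 7.** *The output satisfies $\mathbb E[f(F)+\Phi^Q_\lambda(F)]\le14\,\mathrm{OPT}$.*

*Proof.* The sample costs at most $Z$ in expectation. To bound the value found in step 2, let $F^*$ be the depots of an optimal solution, and take $F'$ from Lemma 2. Place each $u\in F'$ at $(0,u)$, and also at $(i,x)$ for all $1\le i\le e_u$ and $x\in X_i(u)\setminus\{u^i\}$. This is allowed because $w_{ux}\le3\sigma_{i-1}+\sigma_i\le2\sigma_i$. By Lemma 3, the expected cost is at most $3f(F')$. Every node $(i,x)$ with $x\in X_i(u)$ now has label at least $U_u$.

Suppose that $u\in F'$ $3$-serves a request $q\in Q$ at $v$. Put $R=R_q(U_u)$, and let $i$ be least with $\sigma_{i-1}\ge3R$. Since $a\le R\le A_I$, we have $2\le i\le L$ and $\sigma_i<3\Lambda^2R$. There are two cases.

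1. The candidate $u$ is alive at level $i$. Since $w_{uv}\le\sigma_{i-1}$, the point $v^{i-1}$ is within $3\sigma_{i-1}$ of $u$. Hence $v^i\in X_i(u)$, and $q$ is met.
2. The candidate $u$ is not alive at level $i$. Then more than $m$ candidates of capacity at least $U_u$ lie within $4\sigma_i+3R\le\lambda R$ of $v$, and each $\lambda$-serves $q$. The sample misses them all with probability at most $e^{-m/(K\rho)}\le1/\rho$.

Requests of the second kind contribute at most $Z$ in expectation. The expected total is therefore at most
$$2Z+3f(F')+\Phi^Q_3(F')\le2Z+4f(F^*)+\Phi_1(F^*).$$
By Proposition 1, $\Phi_1(F^*)\le12(\mathrm{OPT}-f(F^*))$, and the claim follows. ∎

We use two rounds. The first makes $\rho$ polylogarithmic in $N$, which makes the distortion of the second polynomial in $\log\log N$.

**Algorithm 4: $O(\log\log\log N)$-approximation**

1. Let $F_1$ be $F_0$ together with the output of Round on all requests, with $\rho_1=24N^2$.
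2. Let $F_2$ be $F_1$ together with the output of Round on the requests not served by $F_1$, with $\rho_2=\max(2,\Phi_1(F_1)/Z)$. Let $\lambda_2$ be the value of $\lambda$ in this round.
3. Form $F_3$ from $F_2$ by adding each $u$ independently with probability $\min(1,4z_u\ln\lambda_2)$, where $(y,z)$ is an optimal LP solution.
4. Open $F_3$ and run Algorithm 1 with $\lambda=1$.

**Proposition 8.** *With probability at least $1/2$, the solution costs $O(\log\log\log N)\cdot\mathrm{OPT}$.*

*Proof.* By Markov's inequality, with probability at least $3/4$ the quantity in Proposition 7 is at most $112\,\mathrm{OPT}$ in both rounds. Condition on any such outcome. Then $f(F_2)=O(\mathrm{OPT})$.

The first round has $\lambda=O(\log^8N)$, so Corollary 1 gives $\Phi_1(F_1)=O(\log^8N)\,\mathrm{OPT}$. By Theorem 1, $\mathrm{OPT}=O(\log\log N)\,Z$. Hence $\rho_2=O(\log^9N)$ and $\lambda_2=O((\log\log N)^8)$.

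Requests outside the second round are already served by $F_1$. Thus $\Phi_{\lambda_2}(F_2)=O(\mathrm{OPT})$, and Corollary 1 gives $\Phi_1(F_2)=O(\lambda_2)\,\mathrm{OPT}$.

Step 3 costs at most $4Z\ln\lambda_2$ in expectation, and it fails to serve a given strong request with probability at most $1/\lambda_2$. By Proposition 1,
$$\mathbb E\,\Phi_1(F_3)\le12Z+\Phi_1(F_2)/\lambda_2=O(\mathrm{OPT}).$$
By Proposition 2, the expected total cost is $O(\log\lambda_2)\,\mathrm{OPT}$. The cost is at most four times its expectation with probability at least $3/4$, and $(3/4)^2>1/2$. ∎

Every run is feasible, so we may repeat the algorithm and keep the cheapest solution. This gives our main result.

**Theorem 3.** *Suppose that every single demand fits in every vehicle. Then Splittable and Unsplittable Heterogeneous SIRPFL have a randomized polynomial-time algorithm that returns an $O(\log\log\log nT)$-approximation with high probability.*

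## 5 Conclusion

The constant integrality gap of capacitated SIRPFL depends on having a bounded number of vehicle sizes. With $K$ sizes the gap is $\Theta(\log K)$, and it can reach order $\log\log nT$. Dynamic programming on a random tree nevertheless gives an $O(\log\log\log nT)$-approximation.

Our lower bound concerns only the LP, and we do not know whether Heterogeneous SIRPFL has a constant-factor approximation. More rounds of Algorithm 3 do not give one by our analysis, because the distortion still depends on the numbers of classes and distance scales. It would also be interesting to allow single demands that are too large for some of the vehicles.

## References

1. Abbasi, F., Adamczyk, M., Bosch-Calvo, M., Byrka, J., Grandoni, F., Sornat, K., Tinguely, A.: An $O(\log\log n)$-approximation for submodular facility location. arXiv:2211.05474
2. Bartal, Y.: Probabilistic approximation of metric spaces and its algorithmic applications. FOCS (1996)
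3. Bosman, T., Olver, N.: Improved approximation algorithms for inventory problems. arXiv:1912.00101
4. Byrka, J., Lewandowski, M.: Concave connection cost facility location and the star inventory routing problem. arXiv:1912.00770
5. Călinescu, G., Karloff, H., Rabani, Y.: Approximation algorithms for the 0-extension problem. SODA (2001)
6. Chakrabarty, D., Grant, E., Könemann, J.: On column-restricted and priority covering integer programs. IPCO (2010)
7. Fakcharoenphol, J., Rao, S., Talwar, K.: A tight bound on approximating arbitrary metrics by tree metrics. J. Comput. Syst. Sci. 69 (2004)
8. Gørtz, I.L., Molinaro, M., Nagarajan, V., Ravi, R.: Capacitated vehicle routing with non-uniform speeds. arXiv:1012.1850
9. Hajiaghayi, M., Hu, W., Li, J., Li, S., Saha, B.: A constant factor approximation algorithm for fault-tolerant $k$-median. SODA (2014)
10. Jiao, Y., Ravi, R.: Inventory routing problem with facility location. WADS (2019). arXiv:1905.00148
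11. Lin, J.-H., Vitter, J.S.: $\varepsilon$-approximations with minimum packing constraint violation. STOC (1992)
12. Shmoys, D.B., Swamy, C., Levi, R.: Facility location with service installation costs. SODA (2004)
13. Shmoys, D.B., Tardos, É., Aardal, K.: Approximation algorithms for facility location problems. STOC (1997)
14. Varadarajan, K.: Weighted geometric set cover via quasi-uniform sampling. STOC (2010)
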